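\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Common Information based\\
Markov Perfect Equilibrium Theorem for Linear-Gaussian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon two-player games with linear dynamics, Gaussian
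noise and asymmetric information, in which the common information grows with
time and the beliefs based on it do not depend on the strategies. Gupta,
Nayyar, Langbort and Ba\c{s}ar characterized the common information based
Markov perfect equilibria of these games by backward induction. For
non-negative quadratic costs that satisfy a spectral condition at each stage,
they showed that there is exactly one such equilibrium and that it is affine.
We give a short, self-contained proof of both results. Adding a small noise to
the actions identifies the beliefs with the output of one fixed Kalman filter.
In each one-stage game, uniqueness follows from one inequality, and existence
follows from uniqueness by counting dimensions. The value functions are, up to
constants, those of the deterministic game. Uniqueness is meant up to null sets
and among Borel equilibria with finite expected costs. This covers the square
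integrable strategies of the original proof, and an example shows that
finiteness cannot be dropped.
\end{abstract}

\section{Introduction}

When the controllers of a stochastic system have different objectives and
different data, each of them must reason about what the other has seen. There
is then no obvious state on which to run a dynamic program. The common
information approach supplies one, namely the conditional law of all unknown
quantities given the data that both controllers hold. If no controller can
alter this law by changing its strategy, the dynamic game splits into one-stage
Bayesian games. The equilibria found in this way are called \emph{common
information based Markov perfect equilibria}.

Gupta, Nayyar, Langbort and Ba\c{s}ar \cite{GNLB} carried out this program for
linear-Gaussian systems. They obtained a backward induction characterization
for general non-negative costs \cite[Theorems 3.8 and 3.9]{GNLB}. For
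linear-quadratic-Gaussian (LQG) games satisfying a spectral condition, they
proved that the equilibrium exists, is unique and is affine
\cite[Theorem 4.4]{GNLB}. This paper proves these theorems again, using only
Gaussian regression, basic properties of conditional expectation and linear
algebra.

\subsection{Previous Work}

Prescriptions and common information based beliefs come from the work on teams
in \cite{NMT}. The equilibrium concept and the assumption of strategy
independent beliefs were introduced for finite games in \cite{NGLB}. The proof
in \cite{GNLB} derives a recursion for the beliefs and shows that they are
Gaussian by comparison with affine strategies. It then builds a game between
virtual players and analyzes it as a pair of Markov decision problems. Its
one-stage games are solved by quoting an existence and uniqueness theorem from
\cite{B78a} and a result on a Lyapunov-type equation from \cite{B75}, together
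with several facts about generalized inverses. Recently, You and Zhang
\cite[Lemma IV.3]{YZ} adapted the belief lemmas of \cite{GNLB}, by the same
method, to singular covariances, and used them to solve partially nested teams.
We know of no later, simpler proof of the theorems on games.

Several ingredients of our proof are classical. Solving the first-order
conditions of a Gaussian problem within the linear strategies goes back to
Radner \cite{R}. Obtaining uniqueness by iterating conditional expectations is
the contraction idea of Ba\c{s}ar \cite{B75,B78a}, who also treated dynamic
games with one-step delayed observation sharing \cite{B78a,B78b}.
Papavassilopoulos \cite{P} gave exact solvability conditions for the static
Gaussian game. The deterministic Riccati recursion that we use is that of the
feedback Nash equilibrium \cite[Chapter 6]{BO}. Splitting an action into a
common part and a private correction is familiar for teams \cite{SA,MN}.
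Finally, our perturbation of the actions is in the spirit of Selten's trembles
\cite{S} and Witsenhausen's change of measure \cite{W}.

\subsection{Contributions of this Paper}

Throughout, the common information increases and the beliefs are strategy
independent (Assumptions \ref{as:info} and \ref{as:si}). The proof is shortened
in three places.
\begin{enumerate}
\item \emph{Beliefs.} We write down the Kalman filter that treats the actions
as white noise, and show by one perturbation argument that it is correct under
all Borel strategies (Lemma \ref{lem:belief}). No recursion on measures is
needed, and singular covariances need no separate treatment. The backward
induction theorem then follows by conditioning.
\item \emph{The one-stage game.} The equilibrium equations are linear. One
inequality shows that they are injective, so they are solvable on the
finite-dimensional space of linear strategies (Lemma \ref{lem:static}). This
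replaces the results quoted from \cite{B75,B78a}, the Lyapunov-type equation
and the generalized inverses.
\item \emph{The induction.} A quadratic form has the same expectation, up to a
constant, at the next state and at its estimate. The filter therefore drops out
of the one-stage costs (Lemma \ref{lem:stage}), and only the Riccati matrices
of the deterministic game are carried from step to step.
\end{enumerate}

The word ``unique'' needs a comment. Theorem 4.4 of \cite{GNLB} speaks of all
Borel strategies, while the static game on which it rests is defined with
square integrable ones \cite[Section 4.1]{GNLB}. Without any such restriction
the uniqueness claim is false, as Section \ref{sec:multiple} shows. We prove
uniqueness, up to null sets, among all Borel equilibria with finite expected
costs. This includes the square integrable ones (Corollary \ref{cor:source}).

\subsection{Notation}

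Subscripts denote time and superscripts denote controllers. For $i\in\{1,2\}$,
the other controller is $j$. All vectors are finite dimensional. We write
$\|x\|_\Phi^2=x^\top\Phi x$, and $\rho(K)$ is the spectral radius of $K$. A
Gaussian law $\N(m,\Sigma)$ may be singular. By \emph{Gaussian regression} we
mean the following fact: if $(\xi,\eta)$ is a centered Gaussian vector, then
there is a matrix $G$ such that $\xi-G\eta$ is independent of $\eta$. In
particular, $\E[\xi\mid\eta]=G\eta$.

\subsection{Outline of the Paper}

Section \ref{sec:problem} states the model and identifies the beliefs. Section
\ref{sec:main} gives the backward induction theorem, and Section \ref{sec:lqg}
the theorem on LQG games. Section \ref{sec:multiple} contains the example with
infinite costs. Sections \ref{sec:discussion} and \ref{sec:conclusion} offer
some final comments. Three proofs are placed in the appendices.

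\section{Problem Formulation}\label{sec:problem}

Two controllers act at times $t=1,\dots,T-1$ on the system
\[
X_{t+1}=A_tX_t+B^1_tU^1_t+B^2_tU^2_t+W^0_t,\qquad Y^i_t=H^i_tX_t+W^i_t .
\]
The initial state $X_1$ and all the noises are independent centered Gaussian
vectors. We write $U_t=(U^1_t,U^2_t)$.

\subsection{Information Structures of the Controllers}

At time $t$, each controller knows a fixed subcollection of
$\{Y^{1:2}_{1:t},U^{1:2}_{1:t-1}\}$. The variables known to both form the
common information $C_t$. The other variables known to Controller $i$ form its
private information $P^i_t$.

\begin{assumption}\label{as:info}
For $t<T$ we have $C_{t+1}=(C_t,Z_{t+1})$, where $Z_{t+1}$ is a fixed subvector
of $(P^1_t,P^2_t,U_t,Y^1_{t+1},Y^2_{t+1})$. Also, $P^i_{t+1}$ is a fixed
subvector of $(P^i_t,U^i_t,Y^i_{t+1})$.
\end{assumption}

Let $S_t=(X_t,P^1_t,P^2_t)$, with values in $\cS_t$. We split a vector
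$m\in\cS_t$ accordingly as $(m^0,m^1,m^2)$, and a covariance matrix $\Sigma$
into blocks $\Sigma^{kl}$. Put $W_t=(W^0_t,W^1_{t+1},W^2_{t+1})$, which is
independent of $(C_t,S_t,U_t)$. By Assumption \ref{as:info}, there are
\emph{linear} maps $f_t$ and $h_t$ with
\begin{equation}\label{eq:fh}
S_{t+1}=f_t(S_t,U_t,W_t),\qquad Z_{t+1}=h_t(S_t,U_t,W_t).
\end{equation}

\subsection{Admissible Strategies of Controllers}

A strategy of Controller $i$ is a sequence of Borel control laws
$U^i_t=g^i_t(P^i_t,C_t)$. Controller $i$ minimizes
\[
\E\Big[c^i_T(X_T)+\sum_{t=1}^{T-1}c^i_t(X_t,U_t)\Big]\in[0,\infty],
\]
where the costs $c^i_t$ are non-negative Borel functions. This is game
\textbf{G1}. A \emph{prescription} for Controller $i$ is a Borel map $\gamma^i$
from its private information to its action, such as $g^i_t(\cdot,c)$.

\subsection{Strategy Independence of Beliefs}

\begin{assumption}\label{as:si}
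For each $t\le T$ there is a Borel stochastic kernel $\pi_t(\cdot\mid c)$ such
that, under every strategy profile, $\pi_t(\cdot\mid C_t)$ is a conditional law
of $S_t$ given $C_t$.
\end{assumption}

Assumptions \ref{as:info} and \ref{as:si} are Assumptions 1 and 2 of
\cite{GNLB}, except that we do not require $\pi_t$ to obey a recursion. We also
assume no continuity in $c$.

\subsection{Evolution of Conditional Beliefs}

We first define the filter. Since $(S_1,C_1)$ is centered Gaussian, there is a
linear function $M_1$ of $C_1$ such that $S_1-M_1$ is independent of $C_1$. Let
$\Sigma_1=\Cov(S_1-M_1)$. Given $\Sigma_t$, take independent vectors
$\tilde S\sim\N(0,\Sigma_t)$, $\Xi\sim\N(0,I)$ and $W_t$, where $\Xi$ has the
dimension of $U_t$. By Gaussian regression, choose a matrix $G_t$ such that the
linear map $r_t:=f_t-G_th_t$ satisfies
\begin{equation}\label{eq:regress}
r_t(\tilde S,\Xi,W_t)\ \text{ is independent of }\ h_t(\tilde S,\Xi,W_t).
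\end{equation}
Define
\[
\Sigma_{t+1}=\Cov r_t(\tilde S,\Xi,W_t),\qquad
F_t(m,z)=r_t(m,0,0)+G_tz,\qquad M_{t+1}=F_t(M_t,Z_{t+1}).
\]
Thus $M_t$ is a fixed linear function of $C_t$. By linearity, for any $m$ and
any actions,
\begin{equation}\label{eq:error}
S_{t+1}-F_t(m,Z_{t+1})=r_t(S_t-m,U_t,W_t),\qquad
Z_{t+1}-h_t(m,0,0)=h_t(S_t-m,U_t,W_t).
\end{equation}

\begin{lemma}\label{lem:belief}
Let Assumptions \ref{as:info} and \ref{as:si} hold.
\begin{enumerate}
\item Let $t<T$ and $m\in\cS_t$. Suppose that $S_t\sim\N(m,\Sigma_t)$ is
independent of $W_t$, and that $U^i_t=\gamma^i(P^i_t)$ for arbitrary
prescriptions $\gamma^1,\gamma^2$. Then $S_{t+1}-F_t(m,Z_{t+1})$ has law
$\N(0,\Sigma_{t+1})$ and is independent of $Z_{t+1}$.
\item For $t\le T$ and under every strategy profile, $S_t-M_t$ has law
$\N(0,\Sigma_t)$ and is independent of $C_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:belief}.
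\end{proof}

In particular, $M_t=\E[S_t\mid C_t]$ under every profile. This is the state
used in \cite{GNLB}.

\section{Main Results}\label{sec:main}

In this section the costs are general, and Assumptions \ref{as:info} and
\ref{as:si} are in force.

\subsection{Markov Perfect Equilibrium}

For $t\le T$ and $m\in\cS_t$, define the \emph{subgame} $\mathbf G_t(m)$ as
follows. It starts from $S_t\sim\N(m,\Sigma_t)$, independent of $W_{t:T-1}$,
and evolves by \eqref{eq:fh}. At time $s\ge t$, the action of Controller $i$ is
a Borel function of $(P^i_s,Z_{t+1:s})$. The costs are those from time $t$
onward. In this subgame we set $M_t=m$ and $M_{s+1}=F_s(M_s,Z_{s+1})$.

A \emph{Markov profile} $\psi$ consists of Borel control laws
$U^i_t=\psi^i_t(M_t,P^i_t)$. It can be played in \textbf{G1} and in every
subgame. We write $\psi^i_t(m)$ for the prescription $\psi^i_t(m,\cdot)$, and
$V^i_t(m)$ for the expected cost of $\psi$ to Controller $i$ in
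$\mathbf G_t(m)$.

\begin{definition}\label{def:mpe}
A Markov profile is a \emph{common information based Markov perfect
equilibrium} if it is a Nash equilibrium of $\mathbf G_t(m)$ for all $t<T$ and
$m\in\cS_t$. It has \emph{finite costs} if all $V^i_t(m)$ are finite.
\end{definition}

This is the notion of \cite{GNLB}. There, virtual player $i$ observes $C_t$,
selects the prescription $g^i_t(\cdot,C_t)$, and pays the integral of $c^i_t$
against $\N(M_t,\Sigma_t)$. By Lemma \ref{lem:belief}, this payment is
$\E[c^i_t\mid C_t]$. The virtual game therefore has the same strategies and the
same expected costs as \textbf{G1}, and its subgame after a common history with
mean $m$ is $\mathbf G_t(m)$.

\subsection{One-stage Bayesian Games}

Given a Markov profile $\psi$, let $SG_t(m)$ be the game in which the
controllers select prescriptions $\gamma=(\gamma^1,\gamma^2)$ and pay
\begin{equation}\label{eq:Q}
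Q^i_t(m,\gamma)=\E\big[c^i_t(X_t,U_t)+V^i_{t+1}(F_t(m,Z_{t+1}))\big],
\qquad S_t\sim\N(m,\Sigma_t),\quad U^k_t=\gamma^k(P^k_t).
\end{equation}
This game depends on $\psi$ only through $\psi_{t+1:T-1}$.\footnote{Nobody acts
at time $T$. If one prefers to make no assumption on the information at that
time, one can replace the second term of $Q^i_{T-1}$ by $c^i_T(X_T)$. The
proofs then use Lemma \ref{lem:belief} only up to time $T-1$.}

\begin{theorem}\label{thm:dp}
Let Assumptions \ref{as:info} and \ref{as:si} hold, and let $\psi$ be a Markov
profile. Then $V^i_t(m)=Q^i_t(m,\psi_t(m))$ for $t<T$. The profile $\psi$ is a
common information based Markov perfect equilibrium if and only if $\psi_t(m)$
is a Nash equilibrium of $SG_t(m)$ for all $t<T$ and $m\in\cS_t$. In that case
$\psi$ is also a Nash equilibrium of \textbf{G1}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:dp}.
\end{proof}

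Theorem 3.8 of \cite{GNLB} defines $V^i_t(m)$ as the minimum of
$Q^i_t(m,\gamma^i,\psi^j_t(m))$ over $\gamma^i$. By backward induction, the two
definitions agree as soon as either form of the equilibrium condition holds.
Thus Theorem \ref{thm:dp} gives Theorems 3.8 and 3.9 of \cite{GNLB}.

\begin{remark}
One may impose Definition \ref{def:mpe} only at attainable means. Let
$\mathcal R_t\subset\cS_t$ be Borel sets such that $M_1\in\mathcal R_1$ almost
surely, and $F_t(m,Z_{t+1})\in\mathcal R_{t+1}$ almost surely for all
$m\in\mathcal R_t$ and all prescriptions. The proofs of Theorems \ref{thm:dp}
and \ref{thm:lqg} are unchanged if $m$ is restricted to $\mathcal R_t$
throughout.
\end{remark}

\section{Game with Quadratic Cost Functions}\label{sec:lqg}

Game \textbf{G1} is an \emph{LQG game} if each $c^i_t$ is a non-negative
quadratic form in $(x,u^1,u^2)$ and $c^i_T(x)=\|x\|^2_{\Phi^i_T}$ with
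$\Phi^i_T\ge0$.

\subsection{An Auxiliary Game}

Let $q^1,q^2$ be non-negative quadratic forms in $(x,u^1,u^2)$. Suppose that
the $(u^i,u^i)$ block $\Omega^i$ of $q^i$ is positive definite for $i=1,2$.
Completing the square defines matrices $K^i,N^i$ and a form $\bar q^i\ge0$ by
\begin{equation}\label{eq:square}
q^i(x,u)=\|u^i-K^iu^j-N^ix\|^2_{\Omega^i}+\bar q^i(x,u^j).
\end{equation}
We call the pair $(q^1,q^2)$ \emph{stable} if, in addition, $\rho(K^1K^2)<1$.
Then $I-K^1K^2$ is invertible, so there are unique matrices $\Lambda^i$ and
$\Phi^i\ge0$ with
\begin{equation}\label{eq:riccati}
\Lambda^i=K^i\Lambda^j+N^i,\qquad
\|x\|^2_{\Phi^i}=q^i(x,\Lambda^1x,\Lambda^2x),\qquad i=1,2.
\end{equation}

In the auxiliary game $\mathbf{AG}(m)$, we have $(X,P^1,P^2)\sim\N(m,\Sigma)$.
Controller $i$ chooses $U^i=\gamma^i(P^i)$ with $\gamma^i$ Borel, and pays
$\E\,q^i(X,U)$.

\begin{lemma}\label{lem:static}
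Let $(q^1,q^2)$ be stable. Then the linear equations
\begin{equation}\label{eq:D}
D^i\Sigma^{ii}=K^iD^j\Sigma^{ji}+N^i\Sigma^{0i},\qquad i=1,2,
\end{equation}
have a solution $(D^1,D^2)$. For any solution and every $m$, the actions
\begin{equation}\label{eq:staticeq}
U^i=\Lambda^im^0+D^i(P^i-m^i)
\end{equation}
form a Nash equilibrium of $\mathbf{AG}(m)$. Its costs are
$\|m^0\|^2_{\Phi^i}+\kappa^i$, with finite constants $\kappa^i$ that do not
depend on $m$. Every Nash equilibrium in which both costs are finite agrees
with \eqref{eq:staticeq} almost surely.
\end{lemma}
\begin{proof}
See Appendix \ref{app:static}.
\end{proof}

\subsection{Generalization to Dynamic LQG Games}

Starting from $\Phi^i_T$, define for $t=T-1,\dots,1$
\[
q^i_t(x,u)=c^i_t(x,u)+\|A_tx+B^1_tu^1+B^2_tu^2\|^2_{\Phi^i_{t+1}}.
\]
If $(q^1_t,q^2_t)$ is stable, obtain $\Lambda^i_t$ and $\Phi^i_t$ from
\eqref{eq:riccati}, and continue. This is the coupled Riccati recursion of the
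noiseless game with observed state.

\begin{assumption}\label{as:cost}
The pair $(q^1_t,q^2_t)$ is stable for each $t=T-1,\dots,1$.
\end{assumption}

Corollary \ref{cor:source} shows that this follows from the hypothesis on the
costs in \cite{GNLB}.

\begin{lemma}\label{lem:stage}
Consider an LQG game satisfying Assumptions \ref{as:info} and \ref{as:si}.
Suppose that $V^i_{t+1}(m)=\|m^0\|^2_{\Phi^i_{t+1}}+\alpha^i$ for all $m$, with
$\alpha^i$ a finite constant. Then
\[
Q^i_t(m,\gamma)=\E\,q^i_t(X_t,U_t)+\beta^i ,
\]
where the finite constant $\beta^i$ depends on neither $m$ nor $\gamma$.
\end{lemma}
\begin{proof}
Let $\Phi=\Phi^i_{t+1}$. If $\eta$ is centered Gaussian and independent of
$\xi$, then conditioning on $\xi$ gives
$\E\|\xi+\eta\|^2_\Phi=\E\|\xi\|^2_\Phi+\tr(\Phi\Cov\eta)$ in $[0,\infty]$. The
state $X_{t+1}$ is such a sum in two ways: with $\xi=M^0_{t+1}$, by Lemma
\ref{lem:belief}, and with $\eta=W^0_t$. Hence
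\[
\E\|M^0_{t+1}\|^2_\Phi+\tr(\Phi\Sigma^{00}_{t+1})
=\E\|A_tX_t+B^1_tU^1_t+B^2_tU^2_t\|^2_\Phi+\tr(\Phi\Cov W^0_t).
\]
Substitute this in \eqref{eq:Q}.
\end{proof}

\begin{theorem}\label{thm:lqg}
Consider an LQG game satisfying Assumptions \ref{as:info}, \ref{as:si} and
\ref{as:cost}. Let $(D^1_t,D^2_t)$ solve \eqref{eq:D} for the pair
$(q^1_t,q^2_t)$ and the covariance $\Sigma_t$. Then
\[
\psi^{i\star}_t(m,p)=\Lambda^i_tm^0+D^i_t(p-m^i)
\]
is a common information based Markov perfect equilibrium with finite costs, and
each action is linear in the controller's information $(P^i_t,C_t)$. If $\psi$
is any common information based Markov perfect equilibrium with finite costs,
then for all $i$, $t$ and $m$,
\[
\psi^i_t(m,p)=\psi^{i\star}_t(m,p)\quad
\text{for $\N(m^i,\Sigma^{ii}_t)$-almost every } p .
\]
In particular, $\psi$ and $\psi^\star$ generate the same actions almost surely.
\end{theorem}
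\begin{proof}
Let $\psi$ be either $\psi^\star$ or an equilibrium with finite costs. We show
by backward induction that its values satisfy
\begin{equation}\label{eq:value}
V^i_t(m)=\|m^0\|^2_{\Phi^i_t}+\text{a finite constant}.
\end{equation}
This holds at $T$, with the constant $\tr(\Phi^i_T\Sigma^{00}_T)$. Suppose that
it holds at $t+1$. By Lemma \ref{lem:stage}, $SG_t(m)$ is the auxiliary game
for $(q^1_t,q^2_t)$ and $\Sigma_t$, up to additive constants. By Lemma
\ref{lem:static}, $\psi^\star_t(m)$ is a Nash equilibrium of $SG_t(m)$, and up
to null sets it is the only one with finite costs.

If $\psi$ is an equilibrium with finite costs, then Theorem \ref{thm:dp} says
that $\psi_t(m)$ is a Nash equilibrium of $SG_t(m)$ with the finite costs
$V^i_t(m)$. So in both cases $\psi_t(m)=\psi^\star_t(m)$ almost everywhere. The
cost formula of Lemma \ref{lem:static} now gives \eqref{eq:value} at $t$.

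This proves uniqueness. It also shows that $\psi^\star$ has finite costs and
meets the condition of Theorem \ref{thm:dp}, so $\psi^\star$ is an equilibrium.
Its actions are linear because $M_t$ is linear in $C_t$. The last assertion
follows by forward induction on $t$, since $P^i_t$ has conditional law
$\N(M^i_t,\Sigma^{ii}_t)$ given $C_t$.
\end{proof}

We now recall the hypothesis used in \cite{GNLB}. At each step of the backward
induction, write the terms of the two costs of $SG_t(m)$ that are quadratic in
the actions as
\[
u^\top\begin{bmatrix}C_{22}&C_{23}\\C_{23}^\top&C_{33}\end{bmatrix}u
\qquad\text{and}\qquad
u^\top\begin{bmatrix}E_{22}&E_{23}\\E_{23}^\top&E_{33}\end{bmatrix}u .
\]
Assumption 4 of \cite{GNLB} requires that $C_{22}^{-1}C_{23}$ and
$E_{33}^{-1}E_{23}^\top$ exist, and that their product, in one of the two
orders, be similar to a matrix of operator norm less than one.

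\begin{corollary}[Theorem 4.4 of \cite{GNLB}]\label{cor:source}
Consider an LQG game satisfying Assumptions \ref{as:info} and \ref{as:si} and
Assumption 4 of \cite{GNLB}. Then the conclusions of Theorem \ref{thm:lqg}
hold. Moreover, every common information based Markov perfect equilibrium whose
prescriptions $\psi^i_t(m)$ are square integrable under
$\N(m^i,\Sigma^{ii}_t)$ has finite costs, and so agrees with $\psi^\star$.
\end{corollary}
\begin{proof}
Suppose that the pairs at all times after $t$ are stable. The induction above
gives \eqref{eq:value} at $t+1$, so Lemma \ref{lem:stage} applies. Taking
constant prescriptions in that lemma shows that the two displayed matrices are
the action blocks of $q^1_t$ and $q^2_t$. Thus $\Omega^1=C_{22}$ and
$\Omega^2=E_{33}$ are non-negative and invertible, hence positive definite.
Also $K^1=-C_{22}^{-1}C_{23}$ and $K^2=-E_{33}^{-1}E_{23}^\top$. The number
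$\rho(K^1K^2)=\rho(K^2K^1)$ is at most the norm of any matrix similar to either
product. So the pair at time $t$ is stable, and Assumption \ref{as:cost}
follows by induction.

For the second claim, Lemma \ref{lem:stage} shows at each step of the proof of
Theorem \ref{thm:lqg} that square integrable prescriptions make
$V^i_t(m)=Q^i_t(m,\psi_t(m))$ finite. This is all that the step requires.
\end{proof}

\subsection{LQG Games not satisfying Assumption \ref{as:cost}}

The same proof works under a weaker spectral condition. Nothing above depends
on this observation. For the static game, compare the exact conditions of
\cite{P}.

\begin{proposition}\label{prop:weak}
Lemma \ref{lem:static} and Theorem \ref{thm:lqg} remain true if, in the
definition of stability, $\rho(K^1K^2)<1$ is replaced by the condition that
$K^1K^2$ has no eigenvalue in $[1,\infty)$.
\end{proposition}
\begin{proof}
The matrix $I-K^1K^2$ is still invertible. The only other use of stability is
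in Step 2 of Appendix \ref{app:static}, where $\Delta^1=0$ is deduced from
$\Delta^1=K^1K^2\,\E_1\E_2\Delta^1$, with $\E_i=\E[\,\cdot\mid P^i]$. Choose a
complex basis in which $K^1K^2$ is upper triangular. If $\Delta^1\ne0$, its
last nonzero coordinate $d$ satisfies $d=\lambda\,\E_1\E_2d$ for an eigenvalue
$\lambda$. Since $d$ is a function of $P^1$, multiplying by $\bar d$ and taking
expectations gives $\E|d|^2=\lambda\,\E|\E_2d|^2$. As $\E|\E_2d|^2\le\E|d|^2$,
this forces $\lambda\in[1,\infty)$, a contradiction.
\end{proof}

\subsection{An Illustrative Example}

In the scalar game of \cite[Section 5]{GNLB}, the noiseless dynamics are
$x_2=x_1+u^1_1+u^2_1$ and $x_3=x_2+u^2_2$. Each controller pays $x_3^2$ plus
the squares of its own actions. The Riccati recursion gives $\Phi^1_2=1/4$ and
$\Phi^2_2=1/2$. At time $1$, therefore, $K^1=N^1=-1/5$ and $K^2=N^2=-1/3$. The
observations at that time have $\Sigma^{ii}=2$ and $\Sigma^{ji}=\Sigma^{0i}=1$,
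so \eqref{eq:D} reads $10D^1+D^2=-1$ and $D^1+6D^2=-1$. We obtain $D^1=-5/59$
and $D^2=-9/59$, the gains found in \cite{GNLB}.

\section{A Game with Multiple Equilibria}\label{sec:multiple}

The following game shows that the finiteness condition in Theorem
\ref{thm:lqg} cannot be removed. Let $T=2$ and $\theta=4/5$. Take scalar
variables $X_2=X_1\sim\N(0,\theta)$ and $P^i_1=X_1+W^i_1$, where
$W^i_1\sim\N(0,1-\theta)$. There is no common information, and no private
information at time $2$. The costs are
\[
c^i_1(x,u)=x^2+(u^i-\theta u^j)^2,\qquad c^i_2(x)=x^2 .
\]
Here $K^1K^2=\theta^2<1$, and all three assumptions hold. The equilibrium of
Theorem \ref{thm:lqg} is $U^1_1=U^2_1=0$.

Now let $\xi^i=P^i_1-m^i$ and $U^i_1=\exp((\xi^i)^2/2)$. Given $\xi^i$, the
variable $\xi^j$ has law $\N(\theta\xi^i,1-\theta^2)$, and a Gaussian integral
gives
\[
\E[\theta U^j_1\mid P^i_1]=\exp((\xi^i)^2/2)=U^i_1 .
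\]
Also $\E[(U^j_1)^2\mid P^i_1]<\infty$, because $1-\theta^2<1/2$. Thus, for
every value of its observation, each controller minimizes a finite conditional
cost. This profile is therefore a second common information based Markov
perfect equilibrium. By Lemma \ref{lem:static} and symmetry, its expected costs
are infinite.

\section{Discussion}\label{sec:discussion}

Strategy independence is used exactly once, in Appendix \ref{app:belief}. There
it transfers a Gaussian computation from pure noise to slightly perturbed
strategies. The perturbation is needed because an action that is shared can
confine the common information to a null set that depends on the strategy.

The proof also separates the roles of the data. Assumption \ref{as:cost} and
the gains $\Lambda^i_t$ depend only on the system matrices $A_t,B^i_t$ and on
the costs. The information structure and the noise affect the equilibrium only
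through the filter and the linear equations \eqref{eq:D}.

\section{Conclusion and Future Work}\label{sec:conclusion}

Under increasing common information and strategy independent beliefs, the
equilibrium theorems of \cite{GNLB} follow from one fixed Kalman filter and,
for stable quadratic costs, one injective linear system at each stage. We have
not treated beliefs that depend on the strategies. In that case Lemma
\ref{lem:belief} fails, and a different argument is required.

\appendix

\section{Proof of Lemma \ref{lem:belief}}\label{app:belief}

Part 2 holds at $t=1$ by construction. Parts 1 and 2 at time $t$ give Part 2 at
time $t+1$: conditionally on $C_t=c$, we have $S_t\sim\N(M_t,\Sigma_t)$, and
the control laws reduce to the prescriptions $g^i_t(\cdot,c)$. It remains to
derive Part 1 at time $t$ from Part 2 at time $t$.

Fix $m$ and $\gamma$, and fix any control laws before time $t$. Put
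$\tilde S=S_t-M_t$, and let $\Xi\sim\N(0,I)$ be independent of all primitive
variables. By Part 2, the vectors $C_t$, $\tilde S$, $W_t$ and $\Xi$ are
independent, and $\tilde S\sim\N(0,\Sigma_t)$. Controller $i$ knows
$\tilde S^i=P^i_t-M^i_t$, so the actions
\[
\Gamma=\big(\gamma^1(m^1+\tilde S^1),\ \gamma^2(m^2+\tilde S^2)\big)
\]
are admissible. For $\delta>0$, we compare two choices at time $t$:
\[
\text{(a)}\quad U_t=\Xi,\qquad\qquad\text{(b)}\quad U_t=\Gamma+\delta\,\Xi .
\]
For each fixed value of $\Xi$, both choices are admissible control laws.
Assumption \ref{as:si} then gives, for Borel sets $\mathcal A$ and
$\mathcal B$,
\[
\mathbb P\{S_{t+1}\in\mathcal A,\ C_{t+1}\in\mathcal B\}
=\E\big[\pi_{t+1}(\mathcal A\mid C_{t+1})\,1_{\mathcal B}(C_{t+1})\big].
\]
Averaging over $\Xi$, we see that $\pi_{t+1}$ is a conditional law of $S_{t+1}$
given $C_{t+1}$ in both (a) and (b).

{\it Step 1: Pure noise.} In (a), \eqref{eq:error} gives
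$S_{t+1}-M_{t+1}=r_t(\tilde S,\Xi,W_t)$, and shows that $C_{t+1}$ is a function
of $C_t$ and $h_t(\tilde S,\Xi,W_t)$. By \eqref{eq:regress}, $S_{t+1}-M_{t+1}$
has law $\N(0,\Sigma_{t+1})$ and is independent of $C_{t+1}$. Hence, almost
surely in (a),
\begin{equation}\label{eq:piG}
\pi_{t+1}(\cdot\mid C_{t+1})=\N(M_{t+1},\Sigma_{t+1}).
\end{equation}

{\it Step 2: Perturbed actions.} The triple $(C_t,S_t,W_t)$ has the same law in
(a) and (b). Given this triple, $U_t$ has an everywhere positive density in
both cases. So the two laws of $(C_t,S_t,W_t,U_t)$ have the same null sets, and
\eqref{eq:piG} holds almost surely in (b) as well. Thus in (b),
$S_{t+1}-M_{t+1}$ has law $\N(0,\Sigma_{t+1})$ and is independent of $C_{t+1}$.
By \eqref{eq:error},
\begin{equation}\label{eq:indep}
r_t(\tilde S,\Gamma+\delta\Xi,W_t)\ \text{ has law $\N(0,\Sigma_{t+1})$ and is
independent of }\ h_t(\tilde S,\Gamma+\delta\Xi,W_t).
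\end{equation}

{\it Step 3: The limit.} As $\delta\to0$, both vectors in \eqref{eq:indep}
converge pointwise, because $r_t$ and $h_t$ are linear. Their joint
characteristic function converges too, so \eqref{eq:indep} holds for
$\delta=0$. By \eqref{eq:error}, applied to the initial condition
$m+\tilde S\sim\N(m,\Sigma_t)$, this is Part 1. \qed

\section{Proof of Theorem \ref{thm:dp}}\label{app:dp}

Let $J^i_t(m;g)$ be the cost of a profile $g$ in $\mathbf G_t(m)$. Let $g|z$
denote its control laws after time $t$, with the argument $Z_{t+1}$ fixed at
$z$. By Part 1 of Lemma \ref{lem:belief}, the play after time $t$,
conditionally on $Z_{t+1}=z$, is that of $g|z$ in $\mathbf G_{t+1}(F_t(m,z))$.
Hence
\begin{equation}\label{eq:tower}
J^i_t(m;g)=\E\big[c^i_t(X_t,U_t)
+J^i_{t+1}\big(F_t(m,Z_{t+1});\,g|Z_{t+1}\big)\big].
\end{equation}
All costs are non-negative, so Tonelli's theorem gives the required
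measurability, and the value $+\infty$ is allowed.

By \eqref{eq:tower}, using $\gamma$ at time $t$ and $\psi$ afterwards costs
$Q^i_t(m,\gamma)$. This gives $V^i_t(m)=Q^i_t(m,\psi_t(m))$. It also proves
necessity, since a profitable deviation in $SG_t(m)$ is then a profitable
deviation in $\mathbf G_t(m)$.

For sufficiency, we claim that $J^i_t(m;g)\ge V^i_t(m)$ whenever Controller $j$
follows $\psi^j$ in $g$. At $t=T$ the two sides are equal. Suppose that the
claim holds at $t+1$, and let $\gamma^i$ be the first control law of Controller
$i$. Controller $j$ still follows $\psi^j$ in $g|z$, so \eqref{eq:tower} gives
\[
J^i_t(m;g)\ \ge\ Q^i_t(m,\gamma^i,\psi^j_t(m))\ \ge\ Q^i_t(m,\psi_t(m))
\ =\ V^i_t(m).
\]
Finally, \textbf{G1} conditioned on $C_1$ is $\mathbf G_1(M_1)$. Taking
expectations in the claim at $t=1$ shows that $\psi$ is a Nash equilibrium of
\textbf{G1}. \qed

\section{Proof of Lemma \ref{lem:static}}\label{app:static}

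Write $\E_i=\E[\,\cdot\mid P^i]$, and identify random vectors that agree almost
surely.

{\it Step 1: The equilibrium equations.} If both costs are finite, then
\eqref{eq:square} shows that $U^1-K^1U^2$ and $U^2-K^2U^1$ are in $L^2$. Hence
so is
\[
(I-K^1K^2)U^1=(U^1-K^1U^2)+K^1(U^2-K^2U^1).
\]
It follows that $U^1$, and then $U^2$, is in $L^2$. Conversely, actions in
$L^2$ have finite costs. Against $U^j\in L^2$, the last term of
\eqref{eq:square} has finite expectation and does not involve $U^i$. The unique
best reply among all Borel prescriptions is therefore the projection
$\E_i[K^iU^j+N^iX]$. So the Nash equilibria with finite costs are exactly the
$L^2$ solutions of
\begin{equation}\label{eq:br}
U^i-K^i\,\E_iU^j=N^i\,\E_iX,\qquad i=1,2.
\end{equation}

{\it Step 2: Uniqueness.} Let $(\Delta^1,\Delta^2)\in L^2$ solve \eqref{eq:br}
with zero right side. Constant matrices commute with conditional expectations,
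so for every $n$,
\[
\Delta^1=K^1K^2\,\E_1\E_2\Delta^1=(K^1K^2)^n(\E_1\E_2)^n\Delta^1 .
\]
Hence $\|\Delta^1\|_{L^2}\le\|(K^1K^2)^n\|\,\|\Delta^1\|_{L^2}$. Since
$(K^1K^2)^n\to0$, we get $\Delta^1=0$, and then $\Delta^2=K^2\E_2\Delta^1=0$.

{\it Step 3: Existence.} Put $\tilde X=X-m^0$ and $\tilde P^i=P^i-m^i$. Let
$\mathcal L$ be the finite-dimensional space of pairs
$(D^1\tilde P^1,D^2\tilde P^2)$, where $D^1,D^2$ range over all matrices of the
appropriate sizes. By Gaussian regression, the left side of \eqref{eq:br} maps
$\mathcal L$ into itself, and $(N^i\E_i\tilde X)_{i=1,2}$ belongs to
$\mathcal L$. This map is injective by Step 2, so it is onto. Thus there are
$D^1,D^2$ with
\[
\E_i\big[D^i\tilde P^i-K^iD^j\tilde P^j-N^i\tilde X\big]=0,\qquad i=1,2.
\]
For centered Gaussian vectors, this says precisely that the bracket is
uncorrelated with $\tilde P^i$, which is \eqref{eq:D}. Adding the identity
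$\Lambda^im^0-K^i\Lambda^jm^0=N^im^0$ shows that \eqref{eq:staticeq} solves
\eqref{eq:br}. Finally, splitting $(X,U)$ into its mean and its centered part
gives
\[
\E\,q^i(X,U)=q^i(m^0,\Lambda^1m^0,\Lambda^2m^0)
+\E\,q^i(\tilde X,D^1\tilde P^1,D^2\tilde P^2)
=\|m^0\|^2_{\Phi^i}+\kappa^i .\qquad\qed
\]

\begin{thebibliography}{99}

\bibitem{B75} T. Ba\c{s}ar, Equilibrium solutions in two-person quadratic
decision problems with static information structures, \emph{IEEE Trans.
Automat. Control} 20 (1975), 320--328.

\bibitem{B78a} T. Ba\c{s}ar, Decentralized multicriteria optimization of linear
stochastic systems, \emph{IEEE Trans. Automat. Control} 23 (1978), 233--243.

\bibitem{B78b} T. Ba\c{s}ar, Two-criteria LQG decision problems with one-step
delay observation sharing pattern, \emph{Information and Control} 38 (1978),
21--50.

\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game
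Theory}, 2nd ed., SIAM, 1999.

\bibitem{GNLB} A. Gupta, A. Nayyar, C. Langbort and T. Ba\c{s}ar, Common
information based Markov perfect equilibria for linear-Gaussian games with
asymmetric information, \emph{SIAM J. Control Optim.} 52 (2014), 3228--3260.
Statement numbers refer to arXiv:1401.4786.

\bibitem{MN} A. Mahajan and A. Nayyar, Sufficient statistics for linear control
strategies in decentralized systems with partial history sharing,
arXiv:1403.2739, 2014.

\bibitem{NGLB} A. Nayyar, A. Gupta, C. Langbort and T. Ba\c{s}ar, Common
information based Markov perfect equilibria for stochastic games with
asymmetric information: finite games, \emph{IEEE Trans. Automat. Control} 59
(2014), 555--570.

\bibitem{NMT} A. Nayyar, A. Mahajan and D. Teneketzis, Decentralized stochastic
control with partial history sharing: a common information approach,
\emph{IEEE Trans. Automat. Control} 58 (2013), 1644--1658.

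\bibitem{P} G. P. Papavassilopoulos, Solution of some stochastic quadratic Nash
and leader-follower games, \emph{SIAM J. Control Optim.} 19 (1981), 651--666.

\bibitem{R} R. Radner, Team decision problems, \emph{Ann. Math. Statist.} 33
(1962), 857--881.

\bibitem{SA} N. R. Sandell and M. Athans, Solution of some nonclassical LQG
stochastic decision problems, \emph{IEEE Trans. Automat. Control} 19 (1974),
108--116.

\bibitem{S} R. Selten, Reexamination of the perfectness concept for equilibrium
points in extensive games, \emph{Internat. J. Game Theory} 4 (1975), 25--55.

\bibitem{W} H. S. Witsenhausen, Equivalent stochastic control problems,
\emph{Math. Control Signals Systems} 1 (1988), 3--11.

\bibitem{YZ} H. You and K. Zhang, Joint communication-control strategy
optimization with partially nested information structures: the linear-quadratic
case, arXiv:2608.13535, 2026.

\end{thebibliography}

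\end{document}
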